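# Exact Doubly Robust Prediction Sets for Proximal Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal inference for synthetic controls is exact when time periods are exchangeable, which rules out a shift in the latent confounder. We study when exactness survives such a shift. We assume that proxies and outcomes are independent over time given the confounder process. We construct a randomized prediction set for the treated unit's counterfactual outcome that uses a single post-treatment period. Its finite-sample coverage is exactly $1-\alpha$ if either of two models holds. The outcome model leaves the confounder path arbitrary. It includes linear factor models with bounded outcomes, i.i.d. errors, unknown loadings and no more factors than donors. The weighting model leaves the outcome distribution arbitrary. It requires independent confounders, identically distributed before treatment, and an unknown shift whose treatment confounding bridge function lies in a given finite-dimensional space of bounded functions. The bridge may be negative. Under rank and regularity conditions, the set approaches an asymptotically valid set chosen by the user. Conversely, with unrestricted outcomes, $n$ pre-treatment periods and one post-treatment period, a nontrivial exact set exists if and only if all candidate shifts have bounded bridges and span at most $n$ dimensions. More post-treatment periods remove neither the need for bridges nor the need for finite dimension. For mixtures of finitely many shifts, we also show under nondegeneracy conditions that the best attainable coverage error is governed by the error of the best approximate bridge.

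## 1 Introduction

### 1.1 Background

Synthetic control (SC) methods impute the untreated outcome of one treated unit from the outcomes of control units (Abadie et al., 2010). Applications often have few post-treatment periods and report an effect for each. The relevant measure of uncertainty is then a prediction set for the missing outcome.

Chernozhukov et al. (2021) obtain such sets by permuting residuals over time. Their method is exact for exchangeable data and approximately valid under conditions on the fitted model and its errors. Cattaneo et al. (2021) allow nonstationary outcomes and model the post-treatment error. Liu and Xu (2026) compare prediction errors across units instead of periods. Shi et al. (2021) treat control units as proxies of a latent confounder and combine conformal inference with an outcome confounding bridge function.

Qiu et al. (2022) showed that an outcome model can be avoided. They describe confounding as a shift in the distribution of the latent confounder, and represent its likelihood ratio by a *treatment confounding bridge function* (Cui et al., 2024). This identifies the whole counterfactual distribution, and they mention prediction intervals as a use. Their doubly robust estimator learns the shift from a long post-treatment period. In their simulations, robustness to the outcome model is lost when that period is short.

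For shifts in *observed* covariates, Tibshirani et al. (2019) give finite-sample coverage under a known shift. Gibbs et al. (2025) give exact coverage simultaneously over a finite-dimensional class of shifts. Both evaluate the candidate likelihood ratios at the test point. Feldman and Romano (2024) allow the shifted variable to be missing at the test point, with nonnegative weights and conservative coverage. The doubly robust guarantees of Lei and Candès (2021), Qiu et al. (2023) and Yang et al. (2024) are asymptotic or have remainder terms.

### 1.2 Our contribution

We ask when exact coverage is possible if the shifted variable is never observed, the shift is unknown, and only one post-treatment period is available. We assume throughout that serial dependence operates through the confounder.

First, we construct a randomized set that is doubly robust in finite samples (Theorem 2). Under a finite-dimensional outcome model, it is exact conditional on the entire confounder path, so the treatment date may depend on that path. Under a linear model for the treatment bridge, with independent confounders, it is exact for every outcome distribution. The shift is never estimated. With independent confounders and a rank condition, the coverage error when both models fail is at most a product of two approximation errors, with no sampling term.

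Exactness alone is easy to obtain: one can report the empty set with probability $\alpha$ and the real line otherwise. We therefore show that, under rank and regularity conditions, our set approaches a given asymptotically valid set (Theorem 3 and Corollaries 1–2).

Second, we show that the weighting model cannot be enlarged. With unrestricted outcomes, nontrivial exact coverage forces the shifts to have bounded bridges and to span a finite-dimensional space (Theorem 4). For mixtures of finitely many shifts, Theorem 5 gives a version for approximate coverage, with upper and lower bounds that agree up to constants in the error and the sample size. Bridges were already known to be necessary for regular root-$n$ estimation (Severini and Tripathi, 2012; Zhang et al., 2023). Our converses concern prediction at a fixed sample size.

Several ingredients are borrowed. Linear regression estimators are known to be consistent under either a linear outcome model or a linear weighting model (Robins et al., 2007; Kline, 2011). Dereziński and Mahoney (2019) use determinants to remove the bias of matrix inversion. Our converses use polarization as in Halmos (1946) and a two-point duality argument in the spirit of Donoho and Liu (1991).

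## 2 Problem setup

Let $Y_t(0)$ and $Y_t(1)$ be the treated unit's potential outcomes. Let $W_t$ be the outcomes of donors unaffected by treatment, $Z_t$ a supplemental proxy, and $U_t\in\mathcal U$ the latent confounder. All spaces are standard Borel. Write $X_t=(W_t,Y_t(0))$.

We observe $(Z_t,X_t)$ for $t\le T_0$, and $(W_{t_+},Y_{t_+}(1))$ at one time $t_+>T_0$. As in Qiu et al. (2022), treatment may affect $Z_{t_+}$, so we do not use it. A prediction set for $Y_{t_+}(0)$ gives one for the realized effect $Y_{t_+}(1)-Y_{t_+}(0)$ by subtraction. Fix $\alpha\in(0,1/2]$.

**Condition 1.** Given the path $\mathbf U=(U_t)$, the variables $Z_1,\dots,Z_{T_0},X_1,\dots,X_{T_0},X_{t_+}$ are mutually independent. Their conditional laws are $Z_t\sim K(\cdot\mid U_t)$ and $X_t\sim M(\cdot\mid U_t)$.

We call $M$ the *outcome mechanism*. Condition 1 contains the proxy independence and invariance conditions of Qiu et al. (2022), and adds conditional independence over time. The components of $X_t$ may be dependent given $U_t$. We write $Kq(u)=\int q(z)K(dz\mid u)$.

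The user supplies three inputs:

- a pilot function $b(w,y)\in[0,1]$, the probability with which a preliminary method excludes $y$ when the donors equal $w$;
- correction functions $\Psi=(\Psi_1,\dots,\Psi_d)^\top$ of $(w,y)$, with $|\Psi_k|\le2\min(b,1-b)$;
- bounded functions $\Phi=(\Phi_1,\dots,\Phi_d)^\top$ of $z$.

These may be fitted on an initial training segment, on which we condition. The remaining $n$ pre-treatment periods are used for calibration. Put
$$V=(\Psi^\top,\ b-\alpha)^\top\in[-1,1]^{d+1}.$$

A useful choice is the *two-interval input*. Take nested intervals $C_{\rm in}(w)\subset C_{\rm out}(w)$. Let $b$ equal $0$ on the inner interval, $1$ outside the outer interval, and $1/2$ in between. Let $\Psi=\psi(w)\mathbb 1(b=1/2)$ for some $\psi$ with values in $[-1,1]^d$.

## 3 Review of identification via weighting

The weighting model consists of the next two conditions.

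**Condition 2.** The confounders $U_1,\dots,U_{T_0}$ are i.i.d. with law $P_U$. The confounder $U_{t_+}$ is independent of them and has density $r$ with respect to $P_U$.

**Condition 3.** For some unknown $\beta\in\mathbb R^d$, the function $\beta^\top\Phi$ is a treatment bridge, that is, $r=K(\beta^\top\Phi)$.

Variables without a time subscript refer to a pre-treatment period. Under Condition 2, define
$$R_a=E\{\Phi_a(Z)V(X)\}\quad(a=1,\dots,d),\qquad A=E\{\Phi(Z)\Psi(X)^\top\}.$$
Conditioning on $U$, as in Theorem 1 of Qiu et al. (2022), shows that Conditions 1–3 imply
$$E\,V(X_{t_+})=\sum_{a=1}^d\beta_aR_a.\tag{1}$$

Identity (1) does not lead directly to weighted conformal prediction. One observation cannot estimate $\beta$ consistently, the test point's weight is unobserved, and the weights may be negative. For instance, let $U$ be a fair binary variable, and let the binary proxy $Z$ equal $U$ with probability $3/4$. If $U_{t_+}=1$, the only bridge is $q(1)=3$, $q(0)=-1$.

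## 4 A doubly robust determinant identity

Our outcome model is the following.

**Condition 4.** The $d+1$ components of $u\mapsto\int V(x)M(dx\mid u)$ are linearly dependent.

It holds if $E(b-\alpha\mid U)=\gamma^\top E(\Psi\mid U)$ for some $\gamma$, which is an outcome bridge equation for the pilot's miscoverage. It does not restrict the confounder path.

**Example 1 (Linear factor model).** Suppose there are $p$ donors and $X_t=\Lambda U_t+\varepsilon_t\in[0,1]^{p+1}$, where $U_t\in\mathbb R^p$. The errors are i.i.d. and independent of $\mathbf U$. Both $\Lambda$ and the error law are unknown.

Let $b$ be a polynomial of degree at most $k$ with values in $[\delta_0,1-\delta_0]$ on the cube. Let $\Psi$ list the $d=\binom{k+p}{p}$ monomials in $w$ of degree at most $k$, multiplied by $\delta_0>0$. All $d+1$ conditional means are polynomials in $u$ of degree at most $k$. These form a space of dimension at most $d$, so Condition 4 holds, even if $b$ uses badly estimated SC weights.

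**Example 2 (Latent regimes).** If $\mathcal U$ has at most $d$ elements, Condition 4 holds for every outcome mechanism and every input.

Choose an integer $B\ge\max_a\sup|\Phi_a|$. For a block of calibration times $t_1<\dots<t_B$ and an index $a$, define
$$S_k=\frac1B\sum_{i=1}^k\Phi_a(Z_{t_i})V(X_{t_i}).\tag{2}$$
Let $\tau$ be the first $k$ with $|S_k|_\infty>1$, or $B$ if there is none, and put $\hat R_a=S_\tau$. Then $|\hat R_a|_\infty\le2$. Compute $\hat R_1,\dots,\hat R_d$ on disjoint blocks, and define the cofactor vector $\hat c\in\mathbb R^{d+1}$ by
$$\hat c^\top v=\det(\hat R_1,\dots,\hat R_d,v)\qquad\text{for all }v\in\mathbb R^{d+1}.\tag{3}$$

**Theorem 1 (Doubly robust identity).** *Suppose Condition 1 holds.*

*(i) Under Condition 4, $E\{\hat c^\top V(X_{t_+})\mid\mathbf U\}=0$.*

*(ii) Under Condition 2, $(E\hat c)^\top R_a=0$ for every $a$. If Condition 3 also holds, then $E\{\hat c^\top V(X_{t_+})\}=0$.*

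The reason is that a square matrix is singular if either its rows or its columns are dependent. After taking expectations, the outcome model makes the rows dependent and the weighting model makes the columns dependent. Stopping the sums preserves both relations.

## 5 Exact doubly robust inference

### 5.1 The prediction set

We start from the constant exclusion probability $\alpha$ and move toward the pilot $b$, using only the mean-zero directions of Theorem 1.

Choose $J$ with $d(J+1)B\le n$. Compute cofactor vectors $\hat c_0,\dots,\hat c_J$ on disjoint blocks, and let $\Delta_j$ be the last coordinate of $\hat c_j$. Set
$$\eta=\frac{\alpha}{8\,(d+1)!\,2^d},\qquad \sigma=\begin{cases}1,&\Delta_0\ge0,\\-1,&\Delta_0<0.\end{cases}$$
Write $\theta_j=(\vartheta_j,\rho_j)\in\mathbb R^d\times\mathbb R$. Starting from $\theta_0=0$, define for $j=1,\dots,J$
$$\theta_j=\theta_{j-1}+g_j\hat c_j,\qquad g_j=\sigma\eta\,(1-\rho_{j-1})\,\mathbb 1\big(|\vartheta_{j-1}|_1\le\alpha/4,\ \rho_{j-1}\ge-\alpha/4\big).\tag{4}$$
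With an independent $\xi\sim\mathrm{Unif}(0,1)$, let
$$\hat\varphi(x)=\alpha+\theta_J^\top V(x),\qquad\hat C=\{y:\hat\varphi(W_{t_+},y)\le\xi\}.$$

**Theorem 2 (Exact doubly robust coverage).** *The function $\hat\varphi$ always takes values in $[0,1]$. Suppose Condition 1 holds.*

*(i) Under Condition 4, $\mathrm{pr}\{Y_{t_+}(0)\in\hat C\mid\mathbf U\}=1-\alpha$.*

*(ii) Under Conditions 2 and 3, $\mathrm{pr}\{Y_{t_+}(0)\in\hat C\}=1-\alpha$.*

*(iii) Under Condition 2 alone, the error $e=|\mathrm{pr}\{Y_{t_+}(0)\in\hat C\}-(1-\alpha)|$ satisfies*
$$e\le\inf_\beta\|r-K(\beta^\top\Phi)\|_{L^1(P_U)}.\tag{5}$$
*If $A$ is nonsingular and $\gamma=A^{-1}E\{\Phi\,(b-\alpha)\}$, then also*
$$e\le\inf_\beta\|r-K(\beta^\top\Phi)\|_{L^2(P_U)}\ \big\|E(b-\alpha-\gamma^\top\Psi\mid U)\big\|_{L^2(P_U)}.\tag{6}$$

Parts (i) and (ii) need no bound on $\beta$, no lower bound on the strength of the proxies, and no accuracy of the pilot. Part (i) allows $T_0$ and $t_+$ to be functions of $\mathbf U$, such as a threshold crossing time, provided enough calibration periods are available. With several post-treatment periods, the theorem applies to each, and each may have its own shift.

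**Example 3 (Log-linear bridge).** Qiu et al. (2022) work with log-linear bridges. Suppose $Z\in[-1,1]$ and the bridge is proportional to $\exp(sz)$ for an unknown $|s|\le h$. Take $\Phi_a(z)=z^{a-1}$. By (5) and Taylor's theorem, the coverage error is at most $\exp(2h)h^d/d!$ for every outcome mechanism.

**Remark 1.** Suppose instead that $(U_t,Z_t,X_t)$ has the same one-period laws as under Conditions 1–3, but is absolutely regular with coefficients $\beta_{\rm mix}$. Let the training segment, the $n$ calibration periods and $t_+$ be at least $\ell$ periods apart. Their joint law is within $(n+1)\beta_{\rm mix}(\ell)$ in total variation of the product law (Yu, 1994). Coverage, averaged over the training segment, is then within this amount of $1-\alpha$.

### 5.2 Size of the prediction set

Let $R_1,\dots,R_d$ be vectors in $[-1/2,1/2]^{d+1}$, and let $A$ be the matrix whose rows are their first $d$ coordinates. Under Condition 2 we use the vectors of Section 3, rescaling $\Phi$ if needed. Let $\mathcal E_\epsilon$ be the event that $|S_k-(k/B)R_a|_\infty\le\epsilon$ for every $k\le B$ and every block, where $a$ is the block's index.

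**Theorem 3 (Closeness to the pilot).** *Suppose $|\det A|\ge\kappa>0$ and $\max_a|R_{a,d+1}|\le\epsilon\le\alpha\kappa/(16\,d\cdot d!)$. On $\mathcal E_\epsilon$,*
$$1-\rho_J\le\exp(-\eta\kappa J/2),\qquad\sup_x|\hat\varphi(x)-b(x)|\le\exp(-\eta\kappa J/2)+\frac{4\,d\cdot d!\,\epsilon}{\kappa}.$$
*Under Conditions 1 and 2, if $\sup|\Phi_a|\le L$ and $E\Phi_a^2\le L$ for all $a$, then*
$$\mathrm{pr}(\mathcal E_\epsilon^c)\le2d(d+1)(J+1)\exp\{-B\epsilon^2/(4L)\}.$$
*For a two-interval input, the probability that $\hat C$ is neither $C_{\rm in}(W_{t_+})$ nor $C_{\rm out}(W_{t_+})$ is at most*
$$E(1-\rho_J)\le\exp(-\eta\kappa J/2)+2\,\mathrm{pr}(\mathcal E_\epsilon^c).\tag{7}$$

We apply this result to each model. For the weighting model, consider a target interval $[l(w),u(w)]$, with $l<u$, that solves
$$E\big[\Phi^\circ(Z)\{\mathbb 1(Y\notin[l(W),u(W)])-\alpha\}\big]=0,\tag{8}$$
where $|\Phi_a^\circ|\le1$. These are moment equations of instrumental quantile type (Chernozhukov and Hansen, 2005). They say that the target has the nominal coverage under every shift in the model. Let $(\hat l,\hat u)$ be any estimate from the training segment.

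**Corollary 1.** *Suppose Conditions 1 and 2 and (8) hold. Suppose $Y$ has a conditional density $p(y\mid w,z)\le\bar p$ that is continuous in $y$, and that*
$$A_0=E\big[\Phi^\circ(Z)\psi(W)^\top\{p(l(W)\mid W,Z)+p(u(W)\mid W,Z)\}\big]$$
*is nonsingular. Let $\delta\to0$ with $\delta\sqrt n\to\infty$, and suppose $\|\hat l-l\|_{L^1}+\|\hat u-u\|_{L^1}=o_p(\delta)$. Use the two-interval input with*
$$C_{\rm in}=[\hat l+\delta,\hat u-\delta],\qquad C_{\rm out}=[\hat l-\delta,\hat u+\delta],$$
*and take $\Phi=\Phi^\circ/(8\bar p\delta)$, $J=\lceil\delta\sqrt n\rceil$ and $B=\lfloor n/\{d(J+1)\}\rfloor$.*

*There are constants $c,C>0$ such that, with probability tending to one over the training segment, $\hat C$ is one of these two intervals with conditional probability at least $1-C\exp(-c\delta\sqrt n)$.*

Thus, with probability tending to one, making a root-$n$ consistent pilot exact moves its endpoints by only slightly more than $n^{-1/2}$.

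For the outcome model, return to Example 1. Write $\Lambda_W$ and $\Lambda_Y$ for the loadings of the donors and the treated unit. If $\Lambda_W$ is nonsingular, the oracle SC weights $w_*$ solve $\Lambda_Y=w_*^\top\Lambda_W$. The residual $Y_t(0)-w_*^\top W_t$ then depends only on $\varepsilon_t$.

**Corollary 2.** *In Example 1, suppose the pre-treatment factors are stationary and ergodic with a Lebesgue density. Suppose $Z_t=\Lambda_ZU_t+\varepsilon_t^Z\in[0,1]^p$, with i.i.d. errors independent of $(\mathbf U,\varepsilon)$, and that $\Lambda_W$ and $\Lambda_Z$ are nonsingular. Let $\Phi$ list the monomials in $z$ of degree at most $k$, divided by two.*

*Suppose that, as $B\to\infty$, the pilot converges uniformly in probability to $b_*(w,y)=\pi(y-w_*^\top w)$, where $\pi$ is a polynomial with $E\,b_*(X)=\alpha$. Then there is $c>0$ such that, for every fixed $J$,*
$$\sup_x|\hat\varphi(x)-b_*(x)|\le\exp(-cJ)+o_p(1).$$

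For large $k$ and small $\delta_0$, such polynomials approximate the exclusion indicator of an oracle SC interval arbitrarily well in mean, by the Weierstrass theorem. Stationarity is used here only to describe the size of the set. Its coverage is exact for every factor path.

## 6 Necessity of treatment confounding bridge functions

We now leave the outcome mechanism unrestricted and consider all procedures based on $n$ pre-treatment periods. The procedures may depend on the proxy kernel $K$.

### 6.1 Exact coverage

Fix $K$ and a class $\mathcal R$ of finite, nonnegative, measurable functions on $\mathcal U$, not all zero. Before treatment, the pairs $(U,X)$ are i.i.d. from a law $P$, and $Z$ is drawn from $K$. After treatment, $m$ independent pairs are drawn from $rP/E_Pr$, where $r\in\mathcal R$.

A *rule* is a measurable function $\varphi(x_1,\dots,x_{n+m};z_1,\dots,z_n)\in[0,1]$. It gives the probability of excluding the candidate outcomes $(y_{n+1},\dots,y_{n+m})$. This includes sets for one outcome that use all the post-treatment donor data.

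A rule is *exact* if $E\varphi=\alpha$ for every $P$ and every $r\in\mathcal R$ with $0<E_Pr<\infty$. It is *trivial* if $E\varphi=\alpha$ for every $P$ even when $X_{n+1},\dots,X_{n+m}$ are i.i.d. from an arbitrary law. A trivial rule has no power against any such alternative. We say that $r$ has a *bounded bridge* if $r=Kq$ for a bounded measurable $q$.

**Theorem 4 (Characterization of exact coverage).**

*(i) For $m=1$, a nontrivial exact rule exists if and only if every $r\in\mathcal R$ has a bounded bridge and $\dim\operatorname{span}\mathcal R\le n$.*

*(ii) For any $m$, if a nontrivial exact rule exists, then every $r\in\mathcal R$ has a bounded bridge and $\dim\operatorname{span}\mathcal R\le\binom{n+m}{m}-1$.*

*(iii) Let $m=1$, and suppose $E_P\{r(U)\mid X\}=0$ for some nonzero $r\in\operatorname{span}\mathcal R$. Under $P$, every exact rule excludes every point $x$ with probability $\alpha$.*

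Condition 3 is therefore the most general weighting model that permits nontrivial exact coverage. In particular, if a log-linear model generates shifts with infinite-dimensional span, no number of periods makes it exact. Part (iii) shows that some rank condition is unavoidable in Theorem 3.

**Corollary 3.** *For $m=1$, a nontrivial rule with coverage exactly $1-\alpha$ given every confounder path, for every outcome mechanism, exists if and only if $\mathcal U$ has at most $n$ elements and the measures $K(\cdot\mid u)$, $u\in\mathcal U$, are linearly independent.*

### 6.2 Approximate coverage

Bridges also govern approximate coverage. Take $m=1$, and fix $P_U$, $K$ and densities $r_1,\dots,r_d$. The shift is an unknown convex combination of these densities. Define the error of the best approximate bridges by
$$\omega(L)=\max_a\ \min\big\{\|r_a-Kq\|_{L^1(P_U)}:\ |q|\le L,\ Eq(Z)^2\le L\big\}.$$
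The minimum is attained by weak compactness. To exclude useless rules, fix a two-interval input and a reference mechanism $M_0$.

**Condition 5.** Under $M_0$, $E\{r_a(U)b(X)\}=\alpha$ for all $a$, and the matrix with entries $E\{r_a(U)\Psi_k(X)\}$ is nonsingular. Moreover, $M_0(\cdot\mid u)\ge\lambda(\nu_0+\nu_1)$ for all $u$, where $\lambda>0$ and $\nu_i$ is a probability measure on $\{b=i\}$.

Call a rule *informative* if, with data from $M_0$, it excludes each point of $\{b=0\}$ with probability at most $1/4$ and each point of $\{b=1\}$ with probability at least $3/4$. Let $e_n$ be the infimum, over informative rules, of the largest absolute coverage error over all outcome mechanisms and all the shifts above.

**Theorem 5 (Optimal coverage error).** *Under Conditions 1, 2 and 5,*
$$e_n\ge\frac\lambda8\,\omega(16n/\lambda^2)\qquad\text{for all }n.$$
*There is also $c>0$, not depending on $n$, such that $e_n\le\omega(cn)$ whenever $n\ge1/c$ and $\omega(cn)\le c$. The upper bound is attained by the set of Section 5.*

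**Example 4.** Let $U$ be uniform on the circle and let $Z=U+\varepsilon$ modulo $2\pi$, with standard Laplace noise. Then $K$ multiplies $\cos(k\,\cdot)$ by $(1+k^2)^{-1}$. Take $d=1$ and
$$r(u)=1+c_0\sum_{j\ge1}2^{-js}\cos(2^ju),\qquad0<s<2,$$
with $c_0>0$ small. No square-integrable bridge exists.

Inverting the first $j$ terms gives a function of size $O(2^{j(2-s)})$ with approximation error $O(2^{-js})$. Testing against $\cos(2^ju)$ gives $\omega(L)\ge c_02^{-js-1}-2^{-2j}\sqrt L$. Choosing $2^{j(2-s)}$ of order $\sqrt L$ in both bounds shows that, under Condition 5,
$$e_n\asymp n^{-s/(4-2s)}.$$
For $s>1$, the optimal coverage error is of smaller order than $n^{-1/2}$.

## 7 Discussion

Doubly robust prediction under a latent shift does not require the shift to be estimated, and one post-treatment period is enough. When outcomes are unrestricted, treatment confounding bridge functions determine both whether exact coverage is possible and, for mixtures of finitely many shifts, how closely it can be approached.

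The results have limits. The sets are randomized, and coverage is averaged over the calibration data. They can be empty or uninformative in small samples or when the rank condition fails. The step size $\eta$ is a worst-case choice that decreases rapidly with $d$, and we have not studied numerical performance. Under serial dependence, the weighting guarantee holds only up to the error in Remark 1. We have not determined the optimal coverage error for infinite-dimensional classes of shifts.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Each term in the expansion of a determinant contains one entry from each column. Hence, for independent bounded columns, the expected determinant is the determinant of the expected columns.

(i) Condition on $\mathbf U$. By Condition 1, the columns $\hat R_1,\dots,\hat R_d,V(X_{t_+})$ are independent. By Condition 4, there is $v\ne0$ with $v^\top E\{V(X_t)\mid\mathbf U\}=0$ for every $t$.

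Since $Z_t$ and $X_t$ are conditionally independent, $\Phi_a(Z_t)\,v^\top V(X_t)$ also has conditional mean zero. Thus $v^\top S_k$ is a martingale. Optional stopping at the bounded time $\tau$ gives $v^\top E(\hat R_a\mid\mathbf U)=0$. All $d+1$ expected columns are orthogonal to $v$, so their determinant vanishes.

(ii) The calibration observations are now i.i.d. and independent of $X_{t_+}$. Wald's identity gives $E\hat R_a=s_aR_a$, where $s_a=E\tau/B$ for the block with index $a$. Therefore
$$(E\hat c)^\top v=\Big(\prod_as_a\Big)\det(R_1,\dots,R_d,v).$$
This vanishes at $v=R_a$. Under Condition 3 it also vanishes at $v=EV(X_{t_+})$, by (1). ∎

### A.2 Proof of Theorem 2

We first check the range of $\hat\varphi$. Since $|\hat c_j|_1\le(d+1)!\,2^d$, we have $\eta|\hat c_j|_1\le\alpha/8$. When the indicator in (4) equals one,
$$1-\rho_j=(1-\rho_{j-1})(1-\sigma\eta\Delta_j).\tag{9}$$
Hence $\rho_j<1$ for all $j$. At such a step $1-\rho_{j-1}\le2$, so $|\theta_j-\theta_{j-1}|_1\le\alpha/4$. When the indicator is zero, the recursion stops moving. It follows that
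$$|\vartheta_J|_1\le\alpha/2,\qquad-\alpha/2\le\rho_J<1.$$

Thus $\hat\varphi$ lies between the two functions $\alpha+\rho_J(b-\alpha)\pm\alpha\min(b,1-b)$. Both are piecewise linear in $b$, with a single knot at $1/2$.

- At $b=0$ they equal $\alpha(1-\rho_J)\in[0,1]$.
- At $b=1$ they equal $1-(1-\alpha)(1-\rho_J)\in[\alpha/2,1]$.
- At $b=1/2$ they lie in $[\alpha/4,(1+\alpha)/2]$.

So $\hat\varphi\in[0,1]$. Given all variables except $\xi$, the probability of miscoverage is therefore
$$\hat\varphi(X_{t_+})=\alpha+\sum_{j=1}^Jg_j\,\hat c_j^\top V(X_{t_+}).$$
The bounded weight $g_j$ depends only on $\hat c_0,\dots,\hat c_{j-1}$. It is independent of $(\hat c_j,X_{t_+})$ given $\mathbf U$, and also unconditionally under Condition 2. Parts (i) and (ii) follow from Theorem 1.

For (iii), put $\bar\theta=E\theta_J$. The same independence and Theorem 1(ii) give $\bar\theta^\top R_a=0$ for all $a$. Let $D(u)=\bar\theta^\top E\{V(X)\mid U=u\}$. Since $\hat\varphi\in[0,1]$, we have $|D|\le1$. By Condition 1, $E\{K\Phi_a(U)D(U)\}=\bar\theta^\top R_a=0$. Hence, for every $\beta$,
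$$\mathrm{pr}\{Y_{t_+}(0)\notin\hat C\}-\alpha=E\{r(U)D(U)\}=E\big[\{r-K(\beta^\top\Phi)\}(U)\,D(U)\big].$$
This proves (5).

If $A$ is nonsingular, the equations $\bar\theta^\top R_a=0$ force $\bar\theta=(E\rho_J)(-\gamma^\top,1)^\top$. Since $|E\rho_J|\le1$, the Cauchy–Schwarz inequality gives (6). ∎

### A.3 Proof of Theorem 3

Since $\kappa\le d!\,2^{-d}$, we have $\epsilon\le1/2$. On $\mathcal E_\epsilon$, no sum is stopped early, and every estimated vector satisfies $|\hat R_a-R_a|_\infty\le\epsilon$ and $|\hat R_a|_\infty\le1$. Expanding the determinant gives
$$|\Delta_j-\det A|\le d\cdot d!\,\epsilon\le\kappa/2.$$
All the $\Delta_j$ thus have the same sign, and $\sigma\Delta_j\ge\kappa/2$.

Each of the first $d$ coordinates of $\hat c_j$ is, up to sign, a $d\times d$ determinant with one row bounded by $2\epsilon$. Their $\ell_1$ norm is therefore at most
$$2d\cdot d!\,\epsilon\le h\,\sigma\Delta_j,\qquad h=4d\cdot d!\,\epsilon/\kappa\le\alpha/4.$$
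By induction, $\rho_j$ increases, $|\vartheta_j|_1\le h\rho_j\le\alpha/4$, and the indicator in (4) stays equal to one. Equation (9) then gives $1-\rho_J\le(1-\eta\kappa/2)^J$. Also $|\hat\varphi-b|\le1-\rho_J+|\vartheta_J|_1$. This proves the first display.

Under Conditions 1 and 2, each coordinate of $BS_k-kR_a$ is a sum of i.i.d. centered variables with variance at most $L$ and absolute value at most $2L$. By the maximal form of Bernstein's inequality, its absolute value exceeds $B\epsilon$ for some $k\le B$ with probability at most $2\exp\{-B\epsilon^2/(4L)\}$. A union bound over $d+1$ coordinates and $d(J+1)$ blocks proves the second display.

For a two-interval input, $\hat C$ is one of the two intervals whenever
$$\alpha(1-\rho_J)\le\xi<1-(1-\alpha)(1-\rho_J).$$
This fails with conditional probability at most $1-\rho_J$. Since $1-\rho_J\le2$ always, (7) follows. ∎

### A.4 Proof of Corollaries 1 and 2

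*Corollary 1.* For each $w$, the region $\{b=1/2\}$ has length at most $4\delta$. The entries of $A$ are thus at most $1/2$ in absolute value. Continuity of $p$ and bounded convergence give $A\to A_0/(4\bar p)$ in probability.

Let $\hat b$ and $b^\circ$ be the exclusion indicators of $[\hat l,\hat u]$ and $[l,u]$. By (8),
$$E\{\Phi^\circ(b-\alpha)\}=E\{\Phi^\circ(b-\hat b)\}+E\{\Phi^\circ(\hat b-b^\circ)\}.$$
The second term is $o_p(\delta)$ because $p\le\bar p$. When $\hat u-\hat l>2\delta$, the function $b-\hat b$ equals $1/2$ on a strip of width $\delta$ inside each endpoint and $-1/2$ on the adjacent strip outside. The ratio $\delta^{-1}\int(b-\hat b)p\,dy$ is always bounded, and it tends to zero in probability by continuity. So the first term is $o_p(\delta)$ as well, and $\max_a|R_{a,d+1}|=o_p(1)$.

With probability tending to one, Theorem 3 therefore applies with fixed $\kappa$ and $\epsilon$, and with $L=O(\delta^{-2})$. Since $B\asymp\sqrt n/\delta$, we have $B\ge\max_a\sup|\Phi_a|$ for large $n$. Both $J$ and $B/L$ are of order $\delta\sqrt n$, so (7) gives the result.

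*Corollary 2.* The map $g\mapsto E\,g(\Lambda_Wu+\varepsilon^W)$ acts on the leading homogeneous part of a polynomial by an invertible substitution. It is therefore a bijection of the polynomials of degree at most $k$. The same holds for $Z$.

Hence $E(\Psi\mid U=u)$ and $E(\Phi\mid U=u)$ are both bases of this polynomial space. Since $U$ has a density, their cross-moment matrix $A$ is nonsingular.

Define $R_a$ using $b_*$. Its last coordinate is zero, because $b_*(X)$ is independent of $Z$ and has mean $\alpha$. For fixed $J$ and $\epsilon$, the ergodic theorem and the convergence of the pilot give $\mathrm{pr}(\mathcal E_\epsilon)\to1$. Apply Theorem 3 with $\kappa=|\det A|$ and let $\epsilon\downarrow0$. ∎

### A.5 Proof of Theorem 4 and Corollary 3

*Part (ii).* Average the rule over permutations of the pre-treatment observations and over permutations of the post-treatment observations. This preserves exactness and nontriviality. Put $N=n+m$ and
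$$f(x;u_1,\dots,u_n)=\int\varphi(x;z)\prod_{i=1}^nK(dz_i\mid u_i)-\alpha.$$
By nontriviality, $f(x^*;u^*)\ne0$ for some $x^*=(x_1^*,\dots,x_N^*)$ and $u^*\in\mathcal U^n$.

For $S\subset\{1,\dots,N\}$ with $|S|=m$, let $f_S(u_{S^c})$ be the value of $f$ when the points $(u_i,x_i^*)$, $i\notin S$, are pre-treatment and the points $x_i^*$, $i\in S$, are post-treatment. As a function of any one argument, with the others fixed, $f_S$ has a bounded bridge. With $S_0=\{n+1,\dots,N\}$, we have $f_{S_0}(u^*)\ne0$.

Fix $u\in\mathcal U^N$ and $r\in\mathcal R$, and take $P=\sum_ip_i\delta_{(u_i,x_i^*)}$. The quantity $(E_Pr)^m(E\varphi-\alpha)$ is a homogeneous polynomial of degree $N$ in $p$. It vanishes on the open simplex by exactness, or trivially if all $r(u_i)$ are zero. Hence all its coefficients vanish. The coefficient of $p_1\cdots p_N$ gives
$$\sum_{|S|=m}f_S(u_{S^c})\prod_{i\in S}r(u_i)=0\qquad\text{for all }u\in\mathcal U^N.\tag{10}$$

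We first show that $r$ has a bounded bridge. For $I\subset S_0$, define
$$H_I=\sum_{S\supset I}f_S\prod_{i\in S\setminus I}r(u_i),$$
which does not depend on $u_I$. By (10), $H_\emptyset\equiv0$, whereas $H_{S_0}=f_{S_0}\not\equiv0$. So there are $I$ and $j\in S_0\setminus I$ with $H_I\equiv0$ and $H_{I\cup\{j\}}\not\equiv0$. Then
$$r(u_j)\,H_{I\cup\{j\}}=-\sum_{S\supset I,\ j\notin S}f_S\prod_{i\in S\setminus I}r(u_i).$$
Fix all variables except $u_j$ at values where $H_{I\cup\{j\}}\ne0$. The display expresses $r$ as a finite linear combination of functions with bounded bridges.

Next we bound the dimension. Suppose $r_1,\dots,r_D\in\mathcal R$ are linearly independent, with $D=\binom Nm$. There are finitely supported signed measures $\mu_1,\dots,\mu_D$ with $\int r_k\,d\mu_a=\mathbb 1(a=k)$. For $\zeta\in\mathbb C^D$, put $\mu_\zeta=\sum_a\zeta_a\mu_a$.

In (10), take $r=r_k$ and $(u_1,\dots,u_n)=u^*$, and integrate each remaining variable against $\mu_\zeta$. This yields
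$$f_{S_0}(u^*)\,\zeta_k^m+\sum_{S\ne S_0}c_{S,k}\,\zeta_k^{|S\cap S_0|}\,Q_S(\zeta)=0.\tag{11}$$
Here the $c_{S,k}$ are constants, and $Q_S$ is the integral of $f_S$ over the variables indexed by $S_0\setminus S$. Each $Q_S$ is either zero or a homogeneous polynomial of positive degree, and it does not depend on $k$.

Fewer than $D$ homogeneous polynomials of positive degree in $D$ complex variables have a common nonzero root (Hartshorne, 1977, Theorem I.7.2). There are only $D-1$ polynomials $Q_S$. At their common root, (11) gives $\zeta_k=0$ for every $k$, a contradiction.

*Part (i).* Necessity is part (ii) with $m=1$. For sufficiency, let $r_a=K\Phi_a$, for $a=1,\dots,d\le n$, be a basis of $\operatorname{span}\mathcal R$ with bounded $\Phi_a$. Let $V$ list the indicators of distinct points $x^{(1)},\dots,x^{(d+1)}$. For small $\epsilon>0$,
$$\varphi=\alpha+\epsilon\det\{\Phi_1(z_1)V(x_1),\dots,\Phi_d(z_d)V(x_d),V(x_{n+1})\}\tag{12}$$
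takes values in $[0,1]$. It is exact by the argument for Theorem 1(ii).

Choose $u^{(1)},\dots,u^{(d)}$ such that the matrix $\{r_a(u^{(k)})\}$ is nonsingular. Let $P$ be uniform on the points $(u^{(k)},x^{(k)})$, $k\le d$, and let $X_{n+1}=x^{(d+1)}$. Then $E\varphi-\alpha=\epsilon\det\{r_a(u^{(k)})/d\}\ne0$, so the rule is nontrivial.

*Part (iii).* The claim is immediate for a trivial rule. Otherwise, the functions in $\mathcal R$ are bounded by part (ii). Let $f_P(x)$ be the probability of excluding $x$ under $P$, minus $\alpha$. Exactness and linearity give $\int r(u)f_{P'}(x)\,P'(du,dx)=0$ for all $P'$ and all $r\in\operatorname{span}\mathcal R$.

Take the given $r$, a point $u$ with $r(u)\ne0$, any $x$, and $P_t=(1-t)P+t\delta_{(u,x)}$. The contribution of $P$ to the integral vanishes because $E_P\{r(U)\mid X\}=0$. Thus $f_{P_t}(x)=0$ for $t>0$. Let $t\downarrow0$.

*Corollary 3.* Exact coverage given every path implies exactness for the class of all bounded nonnegative measurable functions. By part (i), $\mathcal U$ has at most $n$ elements and the indicator of each has a bounded bridge. The latter property is equivalent to linear independence of the measures $K(\cdot\mid u)$.

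Conversely, use (12) with $d=|\mathcal U|$. The rule is nontrivial. It is exact given every path by Example 2 and the argument for Theorem 1(i). ∎

### A.6 Proof of Theorem 5

*Upper bound.* Let $q_a$ attain the minimum in the definition of $\omega(cn)$, and take $\Phi_a=q_a/4$. By (5) and convexity, the coverage error is at most $\omega(cn)$ for every outcome mechanism and every mixture of the $r_a$.

It remains to show that the rule is informative. Under $M_0$,
$$\big|R_a-\tfrac14E\{r_a(U)V(X)\}\big|_\infty\le\omega(cn)/4\le c/4.$$
By Condition 5, the hypotheses of Theorem 3 hold with fixed $\kappa$ and $\epsilon$ for all small $c$.

Choose a constant $J$ with $\exp(-\eta\kappa J/2)\le1/8$, and put $B=\lfloor n/\{d(J+1)\}\rfloor$ and $L=cn$. If $c$ is small enough and $n\ge1/c$, then $B\ge L$ and $2\,\mathrm{pr}(\mathcal E_\epsilon^c)\le1/8$. By (7), $E(1-\rho_J)\le1/4$. The exclusion probabilities on $\{b=0\}$ and $\{b=1\}$ are $\alpha E(1-\rho_J)$ and $1-(1-\alpha)E(1-\rho_J)$, so the rule is informative.

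*Lower bound.* Take an informative rule with worst-case error $e$, and fix $r=r_a$. For measurable $g:\mathcal U\to[-1,1]$, define the outcome mechanism
$$M_g(\cdot\mid u)=M_0(\cdot\mid u)+\tfrac\lambda2\,g(u)(\nu_1-\nu_0).$$
Let $F_0$ be the law of $(Z,X)$ under $M_0$. For functions $k$ of $z$ with $|k|\le1$, put
$$F[k](dz,dx)=F_0(dz,dx)+\tfrac\lambda2\,k(z)P_Z(dz)(\nu_1-\nu_0)(dx).$$
The law of $(Z,X)$ under $M_g$ is $F[\bar g]$, where $\bar g(Z)=E\{g(U)\mid Z\}$.

Since $F_0\ge\lambda P_Z\otimes(\nu_0+\nu_1)$, each $F[k]$ is a probability measure, and $\chi^2(F[k],F_0)\le\|k\|_2^2$. Also $\mathrm{TV}(F[\bar g],F[k])\le\|\bar g-k\|_1$. Pinsker's inequality and the triangle inequality give
$$\mathrm{TV}(F[\bar g]^n,F_0^n)\le\inf_k\big\{\sqrt n\,\|k\|_2+n\|\bar g-k\|_1\big\}=\max_{q\in\mathcal Q}E\{q(Z)\bar g(Z)\},\tag{13}$$
where $\mathcal Q=\{q:|q|\le n,\ \|q\|_2\le\sqrt n\}$. The infimum may be taken over all $k\in L^2$, because clipping $k$ to $[-1,1]$ increases neither norm. For the equality, write $n\|\bar g-k\|_1=\max_{|q|\le n}E\{q(\bar g-k)\}$ and apply the minimax theorem on this weakly compact set.

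Let $\bar\varphi(x)$ be the probability of excluding $x$ when the pre-treatment data come from $M_0$. Informativeness gives $\int\bar\varphi\,d(\nu_1-\nu_0)\ge1/2$.

Replace $M_0$ by $M_g$, first at the post-treatment point and then in the pre-treatment data. The first change moves the miscoverage by
$$\tfrac\lambda2\,E\{g(U)r(U)\}\int\bar\varphi\,d(\nu_1-\nu_0).$$
The second moves it by at most the quantity in (13). The total change is at most $2e$ in absolute value. Since $E(q\bar g)=E(g\,Kq)$, we obtain
$$\min_{q\in\mathcal Q}E\big[g(U)\{\tfrac\lambda4r(U)-Kq(U)\}\big]\le2e\qquad\text{for every }|g|\le1.$$

The set $\mathcal Q$ is convex and weakly compact. A second application of the minimax theorem gives $q\in\mathcal Q$ with $\|\tfrac\lambda4r-Kq\|_1\le2e$. The function $4q/\lambda$ satisfies the constraints defining $\omega(16n/\lambda^2)$, and its approximation error is at most $8e/\lambda$. Taking the maximum over $a$ completes the proof. ∎

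## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *J. Amer. Statist. Assoc.* 105.

Cattaneo, M. D., Feng, Y. and Titiunik, R. (2021). Prediction intervals for synthetic control methods. *J. Amer. Statist. Assoc.* 116.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *J. Amer. Statist. Assoc.* 116.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *J. Amer. Statist. Assoc.* 119.

Dereziński, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

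Feldman, S. and Romano, Y. (2024). Robust conformal prediction using privileged information. *NeurIPS*.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Hartshorne, R. (1977). *Algebraic Geometry*. Springer.

Kline, P. (2011). Oaxaca–Blinder as a reweighting estimator. *Amer. Econ. Rev.* 101.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B* 83.

Liu, Z. and Xu, Y. (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.

Qiu, H., Shi, X., Miao, W., Dobriban, E. and Tchetgen Tchetgen, E. (2022). Doubly robust proximal synthetic controls. arXiv:2210.02014.

Qiu, H., Dobriban, E. and Tchetgen Tchetgen, E. (2023). Prediction sets adaptive to unknown covariate shift. *J. R. Stat. Soc. B* 85.

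Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.* 22.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics* 170.

Shi, X., Li, K., Miao, W., Hu, M. and Tchetgen Tchetgen, E. (2021). Theory for identification and inference with synthetic controls: a proximal causal inference framework. arXiv:2108.13935.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *J. R. Stat. Soc. B* 86.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

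Zhang, J., Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Proximal causal inference without uniqueness assumptions. *Statist. Probab. Lett.* 198.
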